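# The Exact Worst-Case Linear Gain for Set-Theoretic Neuro-Adaptive Sliding Mode Control of Higher-Order Multi-Agent Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how much linear feedback gain the neuro-adaptive sliding mode controller of Chaudhari, Nath and Bera needs. The sliding variable is required to stay inside its barrier and vanish, with bounded output weights, for every barrier radius and every network with bounded features and a bias neuron. For each leader-rooted directed graph, diagonal weighting and Hurwitz sliding surface, we give an explicit threshold, possibly infinite. Above it, the requirement is met exactly when the switching gain satisfies a simple condition, which is void without disturbances or model mismatch. Below it, for any switching gain and every sufficiently large barrier radius, some fixed smooth network sustains an oscillation while its weights diverge. On regular, balanced, equally pinned graphs with a binomial sliding surface, the threshold is linear in the agent order, whereas the published condition is exponential. For second-order agents on these graphs, the published condition is too small by a factor that can approach two.

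## I. Introduction

A standard way to make higher-order agents follow a leader is to collect each agent's synchronization errors in a sliding variable, feed that variable back, and let a neural network absorb the unknown dynamics [2]. Chaudhari, Nath and Bera [1] combine this design with a switching term, a deep network, a corrective signal and the restricted potential functions of [3]. Their Theorem 1 asserts confinement, convergence and bounded weights for any bounded activation functions, provided a linear gain $\gamma_1$ and a switching gain $\gamma_2$ exceed given bounds.

The linear gain has a specific task. Each agent cancels the drift of its sliding variable using only its own degree, which leaves a remainder that depends on its neighbours. The analyses in [1], [2], and the prescribed-performance design in [4], give sufficient gain conditions. Tegling, Bamieh and Sandberg [5] show that fixed gains cannot stabilize linear consensus of order three or more as the algebraic connectivity tends to zero. These works do not give the least gain for the adaptive loop, and we know of no earlier result that does.

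The contributions of this letter are as follows.

1. We find the exact threshold for $\gamma_1$, in the worst case over barrier radii and over bounded features that include a bias neuron (Theorems 1 and 2). The case of equality is left undecided.
2. On regular, balanced, equally pinned graphs, we evaluate the threshold (Corollary 1) and compare it with [1]. For real-rooted surfaces on these graphs, the barrier at least doubles the gain that suffices without it. For large barrier radii, a network consisting of one bias neuron already needs a fixed fraction of the threshold (Proposition 1).
3. We show that [1, Theorem 1] is false as stated, for all gains, whenever some follower does not measure the leader directly (Remark 1).

Several ideas are borrowed. Exact conditions involving the $L^1$ norm of an impulse response, proved necessary by bang-bang inputs, come from robust control [6]. Our convexity estimate is of Zames–Falb type [7]. Disturbance-driven drift of adaptive parameters is classical [8]. The new mechanism is that the barrier concentrates learning on the instants when the error is largest, so a worst-case peak, rather than an average, decides whether the weights gain energy.

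*Notation.* We write $\|y\|_P=(y^\top Py)^{1/2}$, $\operatorname{spr}$ for the spectral radius, and $\underline 1$ for the vector of ones. The set $\operatorname{Sgn}(r)$ consists of the $\varsigma\in[-1,1]^N$ with $\varsigma_ir_i=|r_i|$ for all $i$. Solutions are understood in the sense of Filippov. The letter $C$ denotes constants that may change from line to line.

## II. Mathematical Preliminaries

The $N$ followers have adjacency matrix $A=[a_{ij}]\ge0$ with $a_{ii}=0$, in-degrees $d_i=\sum_ja_{ij}$, and pinning gains $b=[b_i]\ge0$. Put $D=\operatorname{diag}\{d_i\}$, $B=\operatorname{diag}\{b_i\}$ and

$$h_i=d_i+b_i,\qquad H=D+B-A,\qquad \bar A=A(D+B)^{-1}.$$

Every follower is reachable from the leader, so $H^{-1}$ exists and is entrywise nonnegative.

Let $P=\operatorname{diag}\{p_i\}$ be any positive diagonal matrix, and let $Q=PH+H^\top P$. The choice in [1] is $p_i=1/q_i$ with $q=H^{-1}\underline1$. We call the graph *uniform* if all row and column sums of $A$ equal $d_0>0$ and all $b_i$ equal $b_0>0$. On such a graph, that choice gives $P=b_0I$.

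**Definition 1.** A *barrier of radius $\mu$* is a function
$$\Upsilon(\sigma)=\int_0^\sigma2\tau\,\Upsilon_d(\tau)\,d\tau,$$
where $\Upsilon_d:[0,\mu)\to(0,\infty)$ is smooth and nondecreasing, and $\Upsilon(\sigma)\to\infty$ as $\sigma\to\mu$.

Examples are $\sigma^2/(\mu-\sigma)$ and $-\log(1-\sigma^2/\mu^2)$. Monotonicity of $\Upsilon_d$ gives

$$\Upsilon_d(\sigma)(\sigma_1^2-\sigma^2)\le\Upsilon(\sigma_1)-\Upsilon(\sigma),\qquad \sigma,\sigma_1\in[0,\mu).\tag{1}$$

Since $\Upsilon_d\to\infty$, dividing (1) by $\Upsilon_d(\sigma)$ and letting first $\sigma$ and then $\sigma_1$ tend to $\mu$ shows that

$$\Upsilon(\sigma)/\Upsilon_d(\sigma)\to0\quad\text{as }\sigma\to\mu.\tag{2}$$

## III. Multi-agent System Dynamics

All agents have order $M\ge2$, with $\dot x_i^m=x_i^{m+1}$ for $m<M$. The leader satisfies $\dot x_0^M=f_0$, and the followers satisfy $\dot x_i^M=f_i+u_i+\omega_i$. We call $w_i=f_i+\omega_i-f_0$ the *mismatch*.

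Fix a Hurwitz polynomial $\chi(s)=s^{M-1}+\lambda_{M-1}s^{M-2}+\dots+\lambda_1$, and define

$$e^m=-H(x^m-\underline1x_0^m),\qquad r=e^M+\sum_{m<M}\lambda_me^m,\qquad \eta=\sum_{m<M}\lambda_me^{m+1}.$$

Then $r=\chi(d/dt)e^1$ and $\dot r=\eta-H(u+w)$. The transfer function from $r$ to $\eta$ is

$$F(s)=s-\frac{s^M}{\chi(s)}=\lambda+\int_0^\infty g(t)e^{-st}dt,\qquad\lambda:=\lambda_{M-1}>0.$$

Consequently

$$\eta(t)=\lambda r(t)+\int_0^tg(\vartheta)r(t-\vartheta)\,d\vartheta+\eta_0(t),\tag{3}$$

where $g$ and the free response $\eta_0$ decay exponentially. Set
$$\ell=\int_0^\infty|g(t)|\,dt.$$
Since $F(0)=0$, we have $\ell\ge\lambda$. Equality holds for $M=2$.

## IV. Controller and Gain Analysis

Write the output of the $i$-th network as $\hat f_i=\hat W_i^\top\phi_i$, where the *feature vector* $\phi_i$ is the output of its last activation layer. Let $\sigma=\|r\|_P$. The controller in [1, Theorem 1] is

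$$u=(D+B)^{-1}\eta+\gamma_1r+\gamma_2\operatorname{sgn}(r)-\hat f-H^{-1}A\hat f,\tag{4}$$

$$\dot{\hat W}_i=-K_i\phi_i\,\Upsilon_d(\sigma)\,p_ih_ir_i,\tag{5}$$

with $\gamma_1,\gamma_2\ge0$ and symmetric $K_i\succ0$. Here (5) is the global update law of [1], read block by block. The variant in [1] with a separate barrier for each agent is not treated. The closed loop is

$$\dot r=\xi+(D+B)\hat f,\qquad \xi=\bar A\eta-\gamma_1Hr-H(\gamma_2\varsigma+w),\qquad\varsigma\in\operatorname{Sgn}(r).\tag{6}$$

**Assumption 1.** Along the solution, $|w_i(t)|\le\delta$. Each $\phi_i(t)$ is measurable and bounded, and its first entry equals $1$.

Since the features are treated as signals, every inner-layer update law is covered. We call the gains *valid* if, whenever Assumption 1 holds, every solution with $\sigma(0)<\mu$ extends to all $t\ge0$ and satisfies

$$\sup_t\sigma(t)<\mu,\qquad\sup_{i,t}\|\hat W_i(t)\|<\infty,\qquad r(t)\to0.$$

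Because $\chi$ is Hurwitz, all errors $e^m$ then vanish as well.

Define $k(y)=\max_{\|y'\|_P=1}y^\top P\bar Ay'=\|P^{-1}\bar A^\top Py\|_P$ and

$$\gamma^*=\max_{\|y\|_P=1}\frac{\lambda\,y^\top P\bar Ay+\ell\,k(y)}{y^\top PHy}\tag{7}$$

if $Q\succ0$. Otherwise put $\gamma^*=\infty$. Also define

$$\Theta=\max_{\|y\|_P=1}\big\{y^\top P(\lambda\bar A-\gamma_1H)y+\ell\,k(y)\big\}.\tag{8}$$

**Lemma 1.** The maximum in (8) is attained at some $y\ge0$. If $\gamma_1<\gamma^*$, then $\Theta>0$. If $\gamma_1>\gamma^*$, there are $\tau,\varepsilon>0$ such that, for all $y\in\mathbb R^N$,

$$y^\top P(\lambda\bar A-\gamma_1H)y+\frac\ell2\Big(\frac{k(y)^2}{\tau}+\tau\|y\|_P^2\Big)\le-\varepsilon\|y\|_P^2.\tag{9}$$

**Theorem 1.** If $\gamma_1>\gamma^*$ and

$$\gamma_2b_i\ge\delta(b_i+2d_i)\quad\text{for all }i,\tag{10}$$

then the gains are valid for every barrier and all learning gains $K_i$.

*Proof.* See Appendix I for Lemma 1 and Theorem 1.

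The next theorem shows that neither condition can be relaxed.

**Theorem 2.** Fix any barrier and any learning gains $K_i$ of size at least two. Suppose that either

- (a) condition (10) fails, or
- (b) $\gamma_1<\gamma^*$ and $\mu>\gamma_2\|b\|_P/\Theta$.

Then there exist a bounded leader trajectory, bounded smooth disturbances, and fixed smooth bounded features $\phi_i(x_i^1,x_i^2)$, with $f_i=0$, for which the following holds. The closed loop has a solution satisfying Assumption 1 on which $r$ is periodic and not identically zero, and $\max_i\|\hat W_i(t)\|$ grows like $\sqrt t$. In case (b), the mismatch can be taken to be zero.

*Proof.* See Appendix II.

Thus, for $\gamma_1\ne\gamma^*$, the gains are valid for every barrier and all learning gains if and only if $\gamma_1>\gamma^*$ and (10) holds.

**Remark 1.** If some $b_i=0$, case (a) applies for every $\delta>0$ and all gains. In that construction, $f_0$ and the $\omega_i$ can be made arbitrarily small by decreasing $\delta$ and the amplitude of $r$. Take zero ideal output weights and frozen linear inner layers that pass on $(x_i^1,x_i^2)$, and use $\phi_i$ as the user-selected activation. The bounding function $\psi$ of the inner-layer law in [1] can then be arbitrarily small too. Every $\gamma_2>0$ therefore meets the switching condition of [1] in some such example. Hence [1, Theorem 1] is false as stated on every graph with an unpinned follower.

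**Remark 2.** The examples do not exploit nonuniqueness. Let $\pi^\top=\underline1^\top H^{-1}>0$, and let $\Delta$ denote the difference of two solutions. Since $\operatorname{Sgn}$ is monotone, there are signs $\epsilon_i$ with $\epsilon_i\Delta r_i=|\Delta r_i|$ and $\epsilon_i\Delta\varsigma_i=|\Delta\varsigma_i|$. Almost everywhere, the switching term contributes

$$-\gamma_2\sum_i\pi_i\epsilon_i(H\Delta\varsigma)_i\le-\gamma_2\pi^\top H|\Delta\varsigma|\le0$$

to the derivative of $\sum_i\pi_i|\Delta r_i|$. All other terms are locally Lipschitz. Gronwall's inequality gives uniqueness, and also continuous dependence on the features in the uniform norm. Any network that approximates our features closely enough reproduces the behaviour on a prescribed finite horizon.

Next, we evaluate the threshold.

**Corollary 1.**

1. For every $P$, $\gamma^*\ge(\lambda+\ell)\operatorname{spr}(H^{-1}\bar A)$. Equality holds for a suitable $P$ if the follower graph is strongly connected and all $h_i$ are equal.
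2. On a uniform graph with $P=b_0I$,
$$\gamma^*=(\lambda+\ell)\,G,\qquad G:=\frac{d_0}{b_0(b_0+d_0)}.\tag{11}$$
3. If all roots of $\chi$ are real, then $\sup_{\nu\in\mathbb R}|F(\mathrm i\nu)|=\lambda$ and $2\lambda\le\lambda+\ell\le C_0\lambda$, where $C_0$ is an absolute constant.

*Proof.* See Appendix III.

A surface whose roots have real parts at most $-\beta$ has $\lambda\ge(M-1)\beta$. On a uniform graph, the least threshold among such surfaces therefore lies between $2(M-1)\beta G$ and $C_0(M-1)\beta G$.

**Remark 3.** The term $\ell$ is the price of the barrier. Take a uniform graph, $P=b_0I$ and a real-rooted $\chi$. Assume (10), and remove the barrier by setting $\Upsilon_d\equiv1$. Equations (14) and (15) below, together with Plancherel's theorem, give

$$V(t)-V(0)\le-b_0(\gamma_1-\lambda G)\int_0^t\sigma^2+C\int_0^t\sigma\|\eta_0\|_P.$$

Thus $\gamma_1>\lambda G$ gives bounded weights and, by Barbalat's lemma, $r\to0$. The threshold (11) is at least twice $\lambda G$.

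The features in Theorem 2 are designed for the purpose. For real-rooted surfaces and large $\mu$, the simplest network needs the same order of gain.

**Proposition 1.** Take a uniform graph, $P=b_0I$, scalar features $\phi_i\equiv1$, and equal learning gains. Let the leader be at rest and let $f_i=\omega_i=0$. If

$$\gamma_1+\gamma_2\sqrt{Nb_0}/\mu<\lambda G,\tag{12}$$

then the solution with zero initial errors and sufficiently large equal initial weights has unbounded weights, and $r\not\to0$.

*Proof.* See Appendix IV.

## V. Examples

Let $\Lambda$ be the companion matrix of $\chi$, let $\bar\lambda=[\lambda_1,\dots,\lambda_{M-1}]^\top$, and let $\Lambda^\top P_1+P_1\Lambda=-\alpha I$ with $\alpha>0$. The condition in [1] is $\gamma_1>\gamma_{\rm pub}$, where

$$\gamma_{\rm pub}=\frac{c_A\|\bar\lambda\|}{\|H\|}+\frac1{2\alpha}\Big(c_A\|\Lambda\|_F\|\bar\lambda\|+\frac{\|P_1\|}{\min_ip_i}\Big)^2,\qquad c_A=\frac{\|A\|}{\min_ih_i}.\tag{13}$$

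Unmarked matrix norms are spectral norms. All three examples use the matrix $P$ of [1].

*High order.* Take a uniform graph and $\chi=(s+1)^{M-1}$. Testing the Lyapunov equation on an eigenvector of $\Lambda$ gives $\|P_1\|\ge\alpha/2$. Also $\|\Lambda\|_F\ge\|\bar\lambda\|$. The arithmetic-geometric mean inequality then yields, for every $\alpha$,

$$\gamma_{\rm pub}\ge\Big[\binom{2M-2}{M-1}-1\Big]G,\qquad\text{whereas}\qquad\gamma^*\le C_0(M-1)G.$$

*Second order.* On a uniform graph with $M=2$, we have $P_1=\alpha/(2\lambda)$ and $\|H\|\ge b_0+d_0$. Hence

$$\min_\alpha\gamma_{\rm pub}=\lambda G\big(1+b_0/\|H\|\big)<2\lambda G=\gamma^*.$$

The ratio of the two sides tends to $1/2$ as $b_0/d_0\to0$. For two followers with $a_{12}=a_{21}=b_0=\lambda=1$, the published bound is $2/3$ and the true threshold is $1$.

*No finite gain.* Take the two-follower chain with $b_1=1$, $b_2=0$, $a_{12}=0$ and $a_{21}=5$. Then $P=\operatorname{diag}\{1,5/6\}$ and $\det Q=-25/36$, so $\gamma^*=\infty$. A different $P$, such as those constructed in [9], makes $Q$ positive definite and the threshold finite.

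## VI. Conclusion

In the worst case over barrier radii and bounded features with a bias neuron, the linear gain needed by the controller of [1] is given by (7). The sliding surface enters only through $\lambda$ and $\ell$. Under persistent mismatch, every follower must also be pinned. It remains to settle the case $\gamma_1=\gamma^*$, to find the exact threshold for a fixed barrier and a fixed positive switching gain, and to treat agent-wise barriers.

## Appendix I. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The quadratic forms $y^\top P(\lambda\bar A-\gamma_1H)y$ and $k(y)^2$ have nonnegative off-diagonal coefficients. Replacing $y$ by $|y|$ does not decrease either form, which proves the first claim.

If $Q\succ0$, then $\Theta$ has the sign of $\gamma^*-\gamma_1$. Otherwise some $y\ge0$ with $\|y\|_P=1$ satisfies $y^\top PHy\le0$. Then $y^\top PAy>0$, so $y^\top P\bar Ay>0$ and $\Theta>0$.

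Suppose now that $\Theta<0$. Parametrize the nonnegative $P$-unit vectors by $y_i=\sqrt{z_i/p_i}$, with $z$ in the probability simplex. The left side of (9) is concave in $z$, because $\sqrt{z_iz_j}$ is concave. It is convex in $\tau>0$, and its infimum over $\tau$ is the expression in (8). By Sion's minimax theorem [10], the maximum and infimum of a continuous concave-convex function on convex sets commute when the maximization set is compact. Hence some $\tau$ makes the maximum over $z$ negative. Homogeneity and the replacement $y\mapsto|y|$ give (9). ∎

*Proof of Theorem 1.* Let
$$V=\tfrac12\Upsilon(\sigma)+\tfrac12\sum_i\hat W_i^\top K_i^{-1}\hat W_i.$$
By (5) and (6), almost everywhere,

$$\dot V=\Upsilon_d(\sigma)\,r^\top P\xi.\tag{14}$$

*Step 1: no finite escape.* While $\sigma<\mu$, equation (3) shows that $\xi$ is bounded. Treating $\sigma<\mu/2$ and $\sigma\ge\mu/2$ separately, we get $\dot V\le C_1\Upsilon_d\sigma^2+C$ for some $C_1$.

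Let $\beta_i$ be the first entry of $K_i^{-1}\hat W_i$. The bias neuron gives $\dot\beta_i=-\Upsilon_dp_ih_ir_i$. Put $m=\sum_i\beta_ir_i/h_i$. Since $|\beta_i|\le C\sqrt V$ and $\|\dot r\|\le C(1+\sqrt V)$,

$$|m|\le C\sqrt V,\qquad\dot m\le-\Upsilon_d\sigma^2+C(1+V).$$

Therefore $\frac{d}{dt}(V+C_1m)\le C(1+V)$ and $V\le2(V+C_1m)+C$. Gronwall's inequality bounds $V$ on bounded intervals, so the solution extends to all $t\ge0$.

*Step 2: dissipation.* By (10),

$$r^\top PH(\gamma_2\varsigma+w)\ge\sum_ip_i|r_i|\big(\gamma_2b_i-\delta(b_i+2d_i)\big)\ge0.\tag{15}$$

Set $r(t)=0$ for $t<0$. Young's inequality gives

$$|r(t)^\top P\bar A\,r(t-\vartheta)|\le\frac{k(r(t))^2}{2\tau}+\frac\tau2\sigma(t-\vartheta)^2.$$

Combining this with (3), (9) and (15), we obtain

$$r^\top P\xi\le-\varepsilon\sigma^2+\frac\tau2\int_0^\infty|g(\vartheta)|\big(\sigma(t-\vartheta)^2-\sigma(t)^2\big)d\vartheta+C_2\sigma\|\eta_0\|_P$$

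for some $C_2$. Define

$$\widetilde V(t)=V(t)+\frac\tau2\int_0^\infty|g(\vartheta)|\int_{t-\vartheta}^t\Upsilon(\sigma(t'))\,dt'\,d\vartheta.$$

Equations (1) and (14) yield

$$\dot{\widetilde V}\le\Upsilon_d(\sigma)\,\sigma\,\big(-\varepsilon\sigma+C_2\|\eta_0\|_P\big).$$

*Step 3: convergence.* For large $t$, $C_2\|\eta_0\|_P\le\varepsilon\mu/4$. If $\sigma\ge\mu/2$, the bracket is then at most $-\varepsilon\sigma/2$. If $\sigma<\mu/2$, then $\Upsilon_d(\sigma)\le\Upsilon_d(\mu/2)$. In both cases,

$$\dot{\widetilde V}\le-\tfrac\varepsilon2\Upsilon_d(0)\sigma^2+C\|\eta_0\|_P.$$

Since $\eta_0$ is integrable, $\widetilde V$ is bounded and $r\in L^2$. Thus $\sup\sigma<\mu$, and the weights and $\dot r$ are bounded. Barbalat's lemma gives $r\to0$. ∎

## Appendix II. Proof of Theorem 2

We choose the motion first and then build a network that produces it. A signal is *antiperiodic* if it changes sign under $t\mapsto t+T$.

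**Lemma 2.** Let $r,\varsigma,w$ be smooth and antiperiodic, with $r\not\equiv0$, $\varsigma\in\operatorname{Sgn}(r)$ and $|w_i|\le\delta$. Suppose that $\sigma=\|r\|_P$ is smooth and less than $\mu$. Define $\xi$ by (6), using
$$\eta=\lambda r+\int_0^\infty g(\vartheta)r(\cdot-\vartheta)\,d\vartheta,$$
and put

$$J_i=\frac1T\int_0^T\Upsilon_d(\sigma)\,p_ir_i(\xi_i-\dot r_i)\,dt.$$

If for every $i$ either $J_i>0$ or $r_i\equiv0$, then the conclusion of Theorem 2 holds with this $r$ and $w$.

*Proof. Weights.* Fix $i$ and factor $K_i=L_i^\top L_i$, with $L_i$ lower triangular and $c=(L_i)_{11}>0$. Set

$$\phi_i=L_i^{-1}[c,\varphi,0,\dots,0]^\top,\qquad\hat W_i=L_i^\top[\theta_1,\theta_2,0,\dots,0]^\top.$$

The first entry of $\phi_i$ is $1$. With $\psi=\Upsilon_d(\sigma)p_ih_ir_i$, equations (5) and (6) become

$$\dot\theta_1=-c\psi,\qquad\dot\theta_2=-\varphi\psi,\qquad c\theta_1+\theta_2\varphi=(\dot r_i-\xi_i)/h_i.\tag{16}$$

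Let $\theta_1$ be the antiperiodic primitive of $-c\psi$, and let $\zeta=(\dot r_i-\xi_i)/h_i-c\theta_1$. If $r_i\equiv0$, take $\theta_2=1$ and $\varphi=\zeta$.

Otherwise, $-\zeta\psi$ is $T$-periodic with mean $J_i$, because $c\theta_1\psi=-\theta_1\dot\theta_1$ has mean zero. Hence $-2\int_0^t\zeta\psi=2J_it+\Pi(t)$, with $\Pi$ smooth and $T$-periodic. For large $t_0$, set

$$a=(t+t_0)^{-1/2},\qquad\theta_2=\sqrt{2J_ia^{-2}+\Pi},\qquad\varphi=\frac{\zeta}{\theta_2}=\frac{a\,\zeta(t)}{\sqrt{2J_i+a^2\Pi(t)}}.\tag{17}$$

Then (16) holds, and $\theta_2\sim\sqrt{2J_it}$.

*States.* Let $z$ be the antiperiodic solution of $\chi(d/dt)z=-H^{-1}r$. With $\nu=\pi/T$, define

$$x_0^1=R(1+a)\cos\nu t,\qquad x_i^1=x_0^1+z_i.$$

The remaining states are the successive derivatives. Take $f_0=(d/dt)^Mx_0^1$, $f_i=0$ and $\omega_i=f_0+w_i$. These signals are bounded and produce the prescribed $r$ and $\eta$. Since $H$ is invertible, (6) is equivalent to the follower equations.

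*Features.* It remains to express $\varphi$ as a function of the state. Using $\dot a=-a^3/2$, we have

$$\frac1R\begin{bmatrix}x_i^1\\x_i^2\end{bmatrix}=\begin{bmatrix}(1+a)\cos\nu t\\-\nu(1+a)\sin\nu t-\frac12a^3\cos\nu t\end{bmatrix}+\frac1R\begin{bmatrix}z_i(t)\\\dot z_i(t)\end{bmatrix}.$$

Regard $(a,t)$ as independent variables on the annulus $[-a_0,a_0]\times(\mathbb R/2T\mathbb Z)$. The first term on the right is injective on the circle $a=0$ and has nonsingular derivative there. It is therefore an embedding for small $a_0$. Embeddings of a compact manifold are open in $C^1$, so the sum is an embedding whenever $R\ge C\|z\|_{C^2}$, where $C$ depends only on $T$.

After decreasing $a_0$, the function $\varphi$ is smooth on this annulus, by (17). Multiply it by a smooth cutoff that equals $1$ for $|a|\le a_0/2$ and vanishes near the boundary. Transport the product to the plane through the embedding, and extend it by zero. For $t_0\ge4/a_0^2$, the resulting smooth bounded function of $(x_i^1,x_i^2)$ takes the required values along the solution. ∎

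*Case (a).* Choose $i$ with $\kappa_0=\delta(b_i+2d_i)-\gamma_2b_i>0$. Let $v(t)\in[-1,1]$ be smooth, antiperiodic, and equal to $1$ on some interval. Let $\sigma_0\ge0$ be a nonzero smooth $T$-periodic function supported where $|v|=1$. For $\epsilon>0$ and all $j\ne i$, set

$$r_i=\epsilon\sigma_0v,\qquad r_j=0,\qquad\varsigma=v\underline1,\qquad w_i=-\delta v,\qquad w_j=\delta v.$$

Then $\varsigma\in\operatorname{Sgn}(r)$. Also $(\bar A\eta)_i=0$, because $\bar A_{ii}=0$ and $\eta_j=0$ for $j\ne i$. Hence

$$r_i\xi_i=\epsilon\sigma_0(\kappa_0-\gamma_1h_i\epsilon\sigma_0).$$

The term $\Upsilon_dp_ir_i\dot r_i=\frac12\frac{d}{dt}\Upsilon(\sigma)$ has mean zero. Thus $\sigma<\mu$ and $J_i>0$ for small $\epsilon$, and Lemma 2 applies. Since $z$ is proportional to $\epsilon$, we may take $R=O(\epsilon)$ and hence $f_0=O(\epsilon)$, as used in Remark 1.

*Case (b).* Put $w=0$.

*Step 1: the contact point.* By Lemma 1 and continuity, there is a $P$-unit vector $y$ with positive entries at which the expression in (8) exceeds $\gamma_2\|b\|_P/\mu$. Choose a $P$-unit vector $y'$ with $y^\top P\bar Ay'=k(y)$, and set

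$$\xi^*=\mu\bar A(\lambda y+\ell y')-\mu\gamma_1Hy-\gamma_2b.$$

Since $y^\top Pb\le\|b\|_P$, we have $y^\top P\xi^*>0$. Choose a smooth curve $n(t)$ on the $P$-unit sphere with

$$n(0)=y,\qquad\mu\dot n(0)=\xi^*-(y^\top P\xi^*)y.$$

This velocity is tangent to the sphere. It is chosen so that every agent receives a share of the energy:

$$y_i\big(\xi_i^*-\mu\dot n_i(0)\big)=(y^\top P\xi^*)\,y_i^2>0\quad\text{for all }i.\tag{18}$$

*Step 2: the history.* For large $T$ and small $\iota>0$, build $r^0$ on $[\iota-T,\iota]$ from finitely many smooth pulses with disjoint compact supports in the interior.

- The central pulse is $\sigma_0(t)n(t)$ and is supported in $(-\iota,\iota)$. Here $0\le\sigma_0\le\mu$, with $\sigma_0=\mu$ exactly at $t=0$. We take $\iota$ small enough that $n(t)$ has positive entries there.
- The other pulses lie in $(\iota-T,-\iota)$. Each has constant direction $y'$ or $-y'$ and height less than $\mu$. Their sum approximates $\mu\operatorname{sgn}(g(-t))\,y'$ to within $\iota$ in $L^1$ on that interval.

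Extend $r^0$ antiperiodically. On each pulse, let $\varsigma$ be the sign vector of its direction. In the gaps, where $r^0=0$, interpolate $\varsigma$ smoothly and antiperiodically inside $[-1,1]^N$. Then $\varsigma\in\operatorname{Sgn}(r^0)$ and $H\varsigma(0)=H\underline1=b$.

As $T\to\infty$ and $\iota\to0$,
$$\int_0^\infty g(\vartheta)r^0(-\vartheta)\,d\vartheta\to\mu\ell y'.$$
The drift $\xi^0$ associated with $r^0$ therefore satisfies $\xi^0(0)\to\xi^*$. Fix $T$ and $\iota$ so that the left side of (18) remains positive for all $i$ with $\xi^0(0)$ in place of $\xi^*$.

*Step 3: concentration.* Let $r=\kappa r^0$ with $0<\kappa<1$, and keep $\varsigma$ unchanged. On each pulse write $r=\sigma n$, where $n$ is constant except on the central pulse. Integrating $\Upsilon_d\sigma\dot\sigma\,p_in_i^2$ by parts over each pulse gives

$$TJ_i=\int_{\iota-T}^{\iota}\Upsilon_d(\sigma)\Big[\sigma p_in_i(\xi_i-\sigma\dot n_i)+\frac{\Upsilon(\sigma)}{\Upsilon_d(\sigma)}\,p_in_i\dot n_i\Big]dt,\tag{19}$$

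where the bracket is zero in the gaps.

Let $Z_\kappa=\int_{\iota-T}^\iota\Upsilon_d(\sigma)\,dt$. Since $\sigma_0(t)\ge\mu-C|t|$ and $\int_0^\mu\Upsilon_d=\infty$, monotone convergence gives $Z_\kappa\to\infty$ as $\kappa\uparrow1$. Outside any neighbourhood of $t=0$, the function $\Upsilon_d(\sigma)$ stays bounded uniformly in $\kappa$. Thus the probability measures $\Upsilon_d(\sigma)\,dt/Z_\kappa$ concentrate at $0$.

The bracket in (19) is uniformly bounded. By (2), its second term tends to zero as $(t,\kappa)\to(0,1)$. Consequently

$$\frac{TJ_i}{Z_\kappa}\longrightarrow\mu p_iy_i\big(\xi_i^0(0)-\mu\dot n_i(0)\big)>0.$$

For $\kappa$ close to $1$, all $J_i$ are positive, and Lemma 2 applies. ∎

## Appendix III. Proof of Corollary 1

*Parts 1 and 2.* The lower bound is trivial unless $Q\succ0$. Let $y\ge0$ be a $P$-unit Perron vector of the nonnegative matrix $H^{-1}\bar A$, so that $\bar Ay=\operatorname{spr}(H^{-1}\bar A)\,Hy$. Since $k(y)\ge y^\top P\bar Ay$, substituting $y$ in (7) proves the bound.

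Suppose that all $h_i$ equal $h$, and that $\bar Av=\varrho v$ and $\pi^\top\bar A=\varrho\pi^\top$ with $v,\pi>0$. Such vectors exist for strongly connected graphs and for uniform graphs, and $\varrho<1$. Take $p_i$ proportional to $\pi_i/v_i$. The Cauchy–Schwarz inequality gives

$$(\bar Ay)_i^2\le\varrho v_i\sum_j\bar A_{ij}y_j^2/v_j,$$

and hence $\|\bar Ay\|_P\le\varrho\|y\|_P$. The numerator in (7) is then at most $(\lambda+\ell)\varrho$, and the denominator is at least $h(1-\varrho)$. Since $\operatorname{spr}(H^{-1}\bar A)=\varrho/(h(1-\varrho))$, equality follows. For a uniform graph, $v=\pi=\underline1$ and $\varrho=d_0/(b_0+d_0)$, which gives (11).

*Part 3.* Write $\chi=\prod_{j=1}^{M-1}(s+\beta_j)$ with $\beta_j>0$. Rescaling time preserves $\ell/\lambda$, so assume $\lambda=\sum_j\beta_j=1$. With $S_j=\prod_{l\le j}s/(s+\beta_l)$, telescoping gives

$$F=s(1-S_{M-1})=\sum_j\beta_jS_j.$$

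At $s=\mathrm i\nu$ we have $|S_j|\le1$, $|1-S_j|\le1/|\nu|$ and $|S_j'|\le1/\nu^2$. The two expressions for $F$ therefore give

$$|F|\le\min\{1,2|\nu|\},\qquad|F-1|\le\min\{2,1/|\nu|\},\qquad|F'|\le3/|\nu|.$$

In particular, $\sup|F|=1$ and $\int_0^1|g|\le\|g\|_{L^2}\le C$.

For the tail we use Bernstein's dyadic argument for absolute convergence of Fourier expansions. Let $0<\epsilon\le1$. The difference $|F(\mathrm i\nu+\mathrm i\epsilon)-F(\mathrm i\nu)|$ is at most $10\sqrt\epsilon$ for $|\nu|\le2\sqrt\epsilon$, and at most $6\epsilon/|\nu|$ elsewhere. By Plancherel's theorem,

$$\int_0^\infty|e^{-\mathrm i\epsilon t}-1|^2g(t)^2\,dt\le C\epsilon^{3/2}.$$

On $[1/\epsilon,2/\epsilon]$ the first factor is bounded below by an absolute constant. The Cauchy–Schwarz inequality then gives $\int_{1/\epsilon}^{2/\epsilon}|g|\le C\epsilon^{1/4}$. Summing over $\epsilon=2^{-j}$, $j\ge0$, bounds $\ell$ by an absolute constant. The inequality $\ell\ge\lambda$ was noted in Section III. ∎

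## Appendix IV. Proof of Proposition 1

The solution is global by Step 1 of Appendix I, and unique by Remark 2. Since $\underline1$ is an eigenvector of $H$ and $\bar A$, it has the form $r=x\underline1$ and $\hat W_i=W$, with $\sigma=\sqrt{Nb_0}\,|x|$.

Let $K$ be the common learning gain, and put
$$h=b_0+d_0,\qquad c=b_0(\lambda G-\gamma_1),\qquad v=hW+\frac{d_0}{h}\,g*x.$$
Both $g*x$ and its derivative are bounded, so

$$\dot x=v+cx-\gamma_2b_0\varsigma,\qquad\dot v=-Kb_0h^2\Upsilon_d(\sigma)x+O(1),$$

where $\varsigma\in\operatorname{Sgn}(x)$. The constants here and below do not depend on $W(0)$. Define

$$E=\frac{v^2}2+\frac{Kh^2}{2N}\Upsilon(\sigma),\qquad Y=Kb_0h^2\Upsilon_d(\sigma)x^2.$$

Taking $\sigma_1=0$ in (1) gives $2E\le v^2+Y$. Moreover,

$$\dot E=Kb_0h^2\Upsilon_d(\sigma)\big(cx^2-\gamma_2b_0|x|\big)+O(|v|),\qquad\frac{d}{dt}(xv)=v^2-Y+O(1+|v|).$$

By (12), there is $\varepsilon>0$ such that $c-\gamma_2b_0/|x|\ge2\varepsilon$ near the barrier. Away from the barrier, $\Upsilon_d$ is bounded. Hence $\dot E\ge2\varepsilon Y-C(1+|v|)$ everywhere, and

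$$\frac d{dt}(E+\varepsilon xv)\ge2\varepsilon E-C(1+|v|)\ge\varepsilon(E+\varepsilon xv)-C.$$

For large $W(0)$, it follows that $E$ grows at least exponentially.

If $W$ were bounded, then $\Upsilon(\sigma)\to\infty$, so $x$ would approach one end of its interval. Equation (5) would then force $|W|\to\infty$, a contradiction. If $r\to0$, then $\dot v$ would be bounded and $E=O(t^2)$, again a contradiction. ∎
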